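\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\EXPTIME}{\textsc{Exptime}}
\newcommand{\PSPACE}{\textsc{Pspace}}
\newcommand{\LTL}{\textsf{LTL}}
\newcommand{\MSO}{\textsf{MSO}}
\newcommand{\CARET}{\textsf{CaRet}}
\newcommand{\VPA}{\textsf{VPA}}
\newcommand{\VPTA}{\textsf{VPTA}}
\newcommand{\PVPTA}{\textsf{PVPTA}}
\newcommand{\ECNTL}{\textsf{EC\_NTL}}
\newcommand{\MITLS}{\textsf{MITL}$_{(0,\infty)}$}
\newcommand{\NMITLS}{\textsf{NMITL}$_{(0,\infty)}$}
\newcommand{\PNMITL}{\textsf{PNMITL}$_{(0,\infty)}$}
\newcommand{\Au}{\mathcal{A}}
\newcommand{\Bu}{\mathcal{B}}
\newcommand{\Hu}{\mathcal{H}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\NE}{\mathit{NE}}
\newcommand{\Sp}{\mathit{Sp}}
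\newcommand{\tg}{\mathit{tg}}
\newcommand{\call}{\mathit{call}}
\newcommand{\ret}{\mathit{ret}}
\newcommand{\intA}{\mathit{int}}
\newcommand{\glob}{\mathsf{g}}
\newcommand{\abs}{\mathsf{a}}
\newcommand{\caller}{\mathsf{c}}
\newcommand{\tick}{\mathsf{t}}
\newcommand{\Until}{\mathbin{\mathsf{U}}}
\newcommand{\Next}{\mathsf{X}}

\title{Timed context-free temporal logics\\ with quantified lower and upper time bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bozzelli, Murano and Peron proved that satisfiability, and model checking of Visibly Pushdown Timed Automata (\VPTA), are \EXPTIME-complete for the timed context-free logic \ECNTL\ and for the equivalent logic \NMITLS. In their theorem all time bounds are given numbers. We extend it to unknown bounds. Both the formula and the automaton may use linear expressions in parameters ranging over the natural numbers, and the parameters may be bound by an arbitrary prefix of existential and universal quantifiers. We impose the usual lower/upper-bound restriction: raising a given parameter either only relaxes or only tightens the timing constraints. Under this restriction, without which model checking is undecidable, both problems remain \EXPTIME-complete over finite and over infinite timed words. We also reduce the size of the translation from formulas to \VPTA\ from $2^{O(n^3)}$ to $2^{O(n)}$ states. When all parameters act in the same direction, the set of solutions is computable. With a single parameter, its threshold is at most doubly exponential, and doubly exponential thresholds do occur.
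\end{abstract}

\section{Introduction}

\emph{Model checking} asks whether every behaviour of a system meets a specification, usually written in a temporal logic. Recursive programs are modelled by pushdown automata, and their specifications need to speak about calls and returns. The logic \CARET~\cite{AEM04} does so by letting the \LTL\ modalities follow \emph{abstract paths}, which skip nested calls, and \emph{caller paths}, which list the pending calls. Its formulas can be compiled into \emph{Visibly Pushdown Automata} (\VPA)~\cite{AM04}, in which the input letter determines the kind of stack operation.

\medskip\noindent\textbf{Real time and recursion.}
Adding clocks~\cite{AD94} to \VPA\ gives \emph{Visibly Pushdown Timed Automata} (\VPTA). Their emptiness problem is decidable~\cite{BER94}, but checking them against Metric Temporal Logic is not~\cite{Qua15}. Bozzelli, Murano and Peron~\cite{BMP18,BMP22} found two equivalent timed extensions of \CARET\ that avoid this obstacle: the event-clock logic \ECNTL, and the logic \NMITLS, whose modalities carry one-sided time bounds. Their main theorem~\cite[Theorem~4]{BMP18} translates a formula $\varphi$ into a \VPTA\ with $2^{O(|\varphi|^3)}$ states, and shows that satisfiability and visibly model checking are \EXPTIME-complete.

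\medskip\noindent\textbf{Unknown time bounds.}
That theorem can verify that a procedure returns within $100$ time units. It does not tell whether the procedure meets \emph{some} deadline, or whether \emph{for every} bound on the duration of a step \emph{there is} a deadline that it meets. Such questions are expressed with parameters. Emptiness of timed automata with unrestricted parameters is undecidable~\cite{AHV93,BBLS15}. It is decidable for \emph{L/U automata}, where each parameter serves only as a lower bound or only as an upper bound~\cite{HRSV02}. For these automata and for a parametric version of \MITLS, Bozzelli and La Torre~\cite{BL09} proved that asking for some valuation, or for all valuations, is \PSPACE-complete. Related logics are parametric \LTL~\cite{AELP01}, Prompt-\LTL~\cite{KPV09} and parametric \textsf{MITL}~\cite{DLN15}. These works concern systems without a stack.

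\medskip\noindent\textbf{Our contribution.}
We add parameters to both \VPTA\ and \NMITLS, under the lower/upper-bound restriction, which we call \emph{polarization}. Our main result (Theorem~\ref{th:main}) is that satisfiability and visibly model checking stay \EXPTIME-complete when the parameters are bound by an \emph{arbitrary quantifier prefix}, given as part of the input. The translation into automata (Theorem~\ref{th:translation}) has $2^{O(|\varphi|)}$ states and serves all valuations at once. With no parameters, these two theorems give back the main theorem of~\cite{BMP18}, with a linear exponent in place of the cubic one. Table~\ref{tab:results} compares the results.

\begin{table}[tb]
\centering
\caption{Model checking with one-sided time bounds in the formula.}\label{tab:results}
\smallskip
\begin{tabular}{llll}
\hline
Systems and logic & Parameters & Prefix & Complexity\\
\hline
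Timed automata, \MITLS & polarized & $\exists^*$ or $\forall^*$ & \PSPACE-complete~\cite{BL09}\\
\VPTA, \NMITLS & none & & \EXPTIME-complete~\cite{BMP18}\\
\VPTA, \NMITLS & polarized & arbitrary & \EXPTIME-complete (Theorem~\ref{th:main})\\
Timed automata, \LTL & unrestricted & $\forall^*$ & undecidable~\cite{AHV93,BBLS15}\\
\hline
\end{tabular}
\end{table}

Recursion raises two difficulties. First, the relevant parameter values can be doubly exponential (Theorem~\ref{th:synthesis}), so substituting a large enough value into the known algorithm does not give \EXPTIME. Second, iterating a recursive loop stretches two distant parts of a run at once, and one of them may have to be long while the other has to be short. We deal with both by a saturation procedure on context-free grammars (Proposition~\ref{prop:saturation}), which never computes the values of the parameters.

Several ingredients come from earlier work. Replacing a parameter by separators adapts the alternating-colour technique of~\cite{KPV09}. Our pumping rule is a form of the stabilization of Leung and Simon~\cite{Leu91,Sim94}, and its analysis uses an easy case of Simon's factorization forests~\cite{Sim90}. The closest general results on boundedness that we know are the theory of regular cost functions over finite trees~\cite{CL10}, which covers one quantifier alternation, and magnitude monadic logic over words~\cite{Col13}, which covers several. Both are untimed, and we do not use them. Checking well-nested time constraints with few clocks is an idea found in~\cite{CL15,BMP18a}.

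The proof of Proposition~\ref{prop:saturation} is deferred to the Appendix.

\section{Preliminaries}

Fix a finite set of propositions that includes $\call$, $\ret$ and $\intA$. A \emph{letter} is a set of propositions containing exactly one of these three, and is accordingly a \emph{call}, a \emph{return} or an \emph{internal action}. A \emph{timed word} $w=(\sigma,\tau)$ is a nonempty sequence of letters $\sigma_0\sigma_1\ldots$ with real timestamps $0\le\tau_0\le\tau_1\le\ldots$, which tend to infinity if the word is infinite. Every statement about timed words below is made both for finite and for infinite words.

\medskip\noindent\textbf{Global, abstract, and caller paths.}
Calls and returns are matched like parentheses, and either may remain unmatched. A call $j<i$ is \emph{pending} at position $i$ if it is unmatched or its matching return comes after $i$. We use five partial maps on positions, called \emph{directions}:
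\begin{itemize}
\item $\glob^+(i)=i+1$ and $\glob^-(i)=i-1$, when these positions exist;
\item $\abs^+(i)$ is the matching return of $i$ if $i$ is a call, and is $i+1$ if $i$ is not a call and $i+1$ exists and is not a return; $\abs^-$ is the inverse of $\abs^+$;
\item $\caller(i)$, the \emph{caller} of $i$, is the last call pending at $i$.
\end{itemize}
For a direction $e$, the \emph{$e$-path from $i$} is the sequence $e(i),e(e(i)),\ldots$, continued as long as it is defined. It does not include $i$. The $\caller$-path from $i$ lists all the calls pending at $i$.

\medskip\noindent\textbf{Parameters and polarities.}
Let $p_1,\ldots,p_d$ be parameters. A \emph{valuation} is a vector $v\in\Nat^d$. A \emph{constraint} has the form ${\sim}E$, where ${\sim}\in\{<,\le,>,\ge\}$ and $E=c_0+\sum_i c_ip_i$ has integer coefficients written in binary. Its \emph{complement} is obtained by exchanging $<$ with $\ge$ and $\le$ with $>$.

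A \emph{polarity} declares each index $i\in\{1,\ldots,d\}$ to be \emph{upper} or \emph{lower}. A constraint with ${\sim}\in\{<,\le\}$ \emph{respects} the polarity if $c_i\ge0$ for upper $i$ and $c_i\le0$ for lower $i$. For ${\sim}\in\{>,\ge\}$ the two inequalities are reversed. A set $S\subseteq\Nat^d$ is \emph{monotone} if it is closed under increasing upper coordinates and decreasing lower coordinates.

For monotone $S$, we write $\lim S$ for the truth value of $Q_1v_1\ldots Q_dv_d\,(v\in S)$, where $Q_i$ is $\exists$ for upper $i$ and $\forall$ for lower $i$. A property $P$ of valuations holds \emph{ultimately} if
\[
\exists n_1\,\forall v_1\ge n_1\ \ldots\ \exists n_d\,\forall v_d\ge n_d\quad P(v).
\]
Such properties are satisfiable and closed under finite conjunction. A \emph{rescaling} is a map $\rho(v)=(\rho_1(v_1),\ldots,\rho_d(v_d))$ where each $\rho_i:\Nat\to\Nat$ tends to infinity. If $P(v)$ holds ultimately, then so does $P(\rho(v))$: choose $v_1$ so large that $\rho_1(v_1)\ge n_1$, and continue in the same way. We write $S\approx T$ if there are rescalings $\rho,\rho'$ such that, ultimately, $v\in S$ implies $\rho(v)\in T$ and $v\in T$ implies $\rho'(v)\in S$.

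\begin{lemma}\label{lem:limit}
Let $S$ and $T$ be monotone.
\begin{enumerate}
\item Ultimately, $v\in S$ iff $\lim S$ is true.
\item $\lim(S\cup T)=\lim S\vee\lim T$ and $\lim(S\cap T)=\lim S\wedge\lim T$.
\item If $S\approx T$, then $\lim S=\lim T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S_i\subseteq\Nat^i$ be defined by $Q_{i+1}v_{i+1}\ldots Q_dv_d\,(v\in S)$. Each $S_i$ is monotone. So, for fixed $v_1,\ldots,v_{i-1}$ and all large $v_i$, we have $(v_1,\ldots,v_i)\in S_i$ iff $(v_1,\ldots,v_{i-1})\in S_{i-1}$. This gives Item~1, and Item~2 follows from it. For Item~3, suppose that $\lim S$ is true and $\lim T$ is false. Then ultimately $v\in S$ and $\rho(v)\notin T$, a contradiction. The other case is symmetric.
\end{proof}

\section{Parametric visibly pushdown timed automata}

In this section we define the system model and solve its quantified nonemptiness problem.

\begin{definition}
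A \emph{parametric \VPTA} (\PVPTA) $\Au$ has finite sets of states, clocks, stack symbols and transitions, and sets of initial and accepting states. A transition consists of a source state, a letter, a guard, a set of clocks to reset, a stack action and a target state. A guard is a conjunction of atoms $x\sim E$, where $x$ is a clock. On a call, the stack action pushes a given symbol. On a return, it pops a given symbol or tests that the stack is empty. On an internal action, it does nothing.
\end{definition}

Fix a valuation $v$. A run starts at time $0$ in an initial state, with an empty stack and all clocks equal to $0$. Clocks advance with time. At each position the guard is evaluated under $v$, and then the resets and the stack action are applied. A finite run is accepting if it ends in an accepting state, and an infinite run if it visits accepting states infinitely often. We write $\Lang(\Au,v)$ for the accepted language, and put
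\[
\NE(\Au)=\{v\in\Nat^d\mid\Lang(\Au,v)\neq\emptyset\}.
\]
A \VPTA\ is a \PVPTA\ without parameters, and a \VPA\ is one without clocks. We call $\Au$ \emph{polarized} if all its constraints respect one polarity. In that case $\NE(\Au)$ is monotone. The polarity is fixed for the rest of the section.

\subsection{Spaced words in context-free languages}

Let $\Lambda=\{\tick,\#_1,\ldots,\#_d\}$. The \emph{tick} $\tick$ will stand for one unit of time, and $\#_i$ is the \emph{separator} of parameter $p_i$.

\begin{definition}
A finite or infinite word over $\Lambda$ is \emph{$v$-spaced} if
\begin{itemize}
\item for each lower $i$, there are at least $v_i$ ticks between any two occurrences of $\#_i$;
\item for each upper $j$, every factor without $\#_j$ has at most $v_j$ ticks.
\end{itemize}
For a language $L$, $\Sp(L)$ is the monotone set of all $v$ such that $L$ contains a $v$-spaced word.
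\end{definition}

For instance, let $i$ be lower, let $j$ be upper, and take $L=\{\#_i(\tick\#_j)^n\#_i\tick^n\mid n\ge1\}$. Then $v\in\Sp(L)$ iff $v_j\ge\max(1,v_i)$. So $\lim\Sp(L)$ is true iff $i<j$.

To compute $\lim\Sp(L)$ for context-free $L$, we add a letter $\star_i$ for each lower $i$. It marks a place where $v_i$ ticks can be produced. The \emph{$i$-projection} of a finite word keeps only the letters $\#_i$ and $\star_i$. The word is \emph{valid} if, for every lower $i$, its $i$-projection has no factor $\#_i\#_i$. The \emph{profile} $[u]$ of a valid word $u$ records
\begin{itemize}
\item which letters of $\Lambda$ occur in $u$ (we say that the profile \emph{contains} them);
\item for each lower $i$, the first and last letters of the $i$-projection, or that it is empty.
\end{itemize}
There are at most $2^{d+1}5^d$ profiles. The product $[u][u']=[uu']$ is defined when $uu'$ is valid. Both its existence and its value depend only on $[u]$ and $[u']$. If $\pi\pi$ is defined, then $\pi\pi=\pi$.

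Let $G$ be a grammar over $\Lambda$ with start symbol $X_0$. We may assume that its rules have the form $X\to YZ$ or $X\to b$, with $b\in\Lambda\cup\{\varepsilon\}$. A \emph{fact} is a tuple $(X,\pi)$ or $(X,\pi,Y,\pi')$ of nonterminals and profiles. The two forms describe derivations $X\Rightarrow^*u$ and $X\Rightarrow^*yYz$.

\begin{definition}\label{def:rules}
The \emph{derivable} facts are generated by the following rules. A rule applies only if the products that it mentions are defined.
\begin{description}
\item[Leaf.] From a rule $X\to b$, derive $(X,[b])$.
\item[Branch.] From a rule $X\to YZ$ and $(Y,\pi)$, derive $(X,\pi,Z,[\varepsilon])$. From the same rule and $(Z,\pi)$, derive $(X,[\varepsilon],Y,\pi)$.
\item[Compose.] From $(X,\pi_1,Y,\pi_1')$ and $(Y,\pi_2,Z,\pi_2')$, derive $(X,\pi_1\pi_2,Z,\pi_2'\pi_1')$. From $(X,\pi_1,Y,\pi_1')$ and $(Y,\pi)$, derive $(X,\pi_1\pi\pi_1')$.
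\item[Pump.] Suppose that $(X,\pi,X,\pi')$ is derivable and that $\pi\pi$ and $\pi'\pi'$ are defined. Let $i$ be a lower index such that, for every upper $j<i$, each of $\pi,\pi'$ that contains $\tick$ also contains $\#_j$. If $\pi$ contains $\tick$ but not $\#_i$, derive $(X,[\star_i]\pi,X,\pi')$. If $\pi'$ contains $\tick$ but not $\#_i$, derive $(X,\pi,X,[\star_i]\pi')$.
\end{description}
\end{definition}

The order of the quantifiers enters only through the condition $j<i$ in the last rule. A loop may be repeated $v_i$ times only if neither of its two sides then breaks an upper bound that was chosen before $v_i$.

\begin{proposition}\label{prop:saturation}
Let $N\ge2$ be the number of facts. For a valuation $v$, put
\[
M_j=\max\bigl(\{1\}\cup\{v_i\mid i<j,\ i\text{ lower}\}\bigr),\qquad
K_i=1+\max\bigl(\{N\}\cup\{v_j\mid j<i,\ j\text{ upper}\}\bigr).
\]
\begin{enumerate}
\item If some fact $(X_0,\pi)$ is derivable and $v_j\ge(3M_j)^N$ for all upper $j$, then $v\in\Sp(\Lang(G))$.
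\item If $v\in\Sp(\Lang(G))$ and $v_i\ge2^{(8d+2)K_i^{6d+7}}$ for all lower $i$, then some fact $(X_0,\pi)$ is derivable.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:saturation} contains the proof. Each of the two growth conditions bounds a coordinate from below in terms of earlier coordinates, so both hold ultimately. By Lemma~\ref{lem:limit}(1), $\lim\Sp(\Lang(G))$ is true iff some fact $(X_0,\pi)$ is derivable. Since $N\le|G|^2\,2^{O(d+1)}$, this can be decided in time $|G|^{O(1)}2^{O(d)}$.

We next extend this to infinite words. A \emph{generator} $\Hu$ is a pushdown automaton without clocks or input, with the same stack actions as above, each of whose moves outputs at most one letter of $\Lambda$. In the finite-word setting, $\Lang(\Hu)$ is the set of outputs of its finite accepting runs. In the infinite-word setting, it is the set of those outputs of its infinite accepting runs in which every letter of $\Lambda$ occurs infinitely often.

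\begin{lemma}\label{lem:generator}
For a generator $\Hu$, $\lim\Sp(\Lang(\Hu))$ can be computed in time $|\Hu|^{O(1)}2^{O(d)}$.
\end{lemma}
\begin{proof}
For finite words, convert $\Hu$ into a grammar. For infinite words we use the standard decomposition of $\omega$-context-free languages~\cite{CG77}.

An infinite run has infinitely many moments at which no symbol then on the stack is ever popped later. Infinitely many of them agree on the state $q$ and on whether the stack is empty. For each such choice, let $U$ be the set of outputs of the finite runs that reach a configuration of this kind. Let $V$ be the set of outputs of the run segments between two configurations of this kind that pop no symbol of their starting stack, visit an accepting state, and output every letter of $\Lambda$. Then $\Lang(\Hu)$ is the union of the languages $UV^\omega$. Moreover $UV\subseteq U$ and $VV\subseteq V$, and grammars for $U$ and $V$ can be built in time $|\Hu|^{O(1)}2^{O(d)}$.

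For a set $D$ of lower indices, let $\alpha_D$ be the concatenation of the $\#_i$ with $i\in D$, and $\beta_D$ that of the remaining lower separators. By Lemma~\ref{lem:limit}, it suffices to prove that
\begin{equation}\label{eq:omega}
\Sp(UV^\omega)\ \approx\ \bigcup_D\bigl(\Sp(U\alpha_D)\cap\Sp(\beta_DV\alpha_D)\bigr).
\end{equation}
Let $u_0u_1u_2\ldots$ be $v$-spaced, with $u_0\in U$ and $u_k\in V$ for $k\ge1$. Let $D_k$ be the set of lower $i$ such that $u_k$ has at least $v_i/2$ ticks after its last $\#_i$. For a lower $i\notin D_k$, the word $u_{k+1}$ has at least $v_i/2$ ticks before its first $\#_i$. Choose $1\le k<l$ with $D_k=D_l=D$. Then $u_0\ldots u_k\alpha_D$ and $\beta_Du_{k+1}\ldots u_l\alpha_D$ are $\rho(v)$-spaced, where $\rho$ replaces each lower coordinate $v_i$ by $\lfloor v_i/2\rfloor$.

Conversely, let $u\alpha_D$ and $\beta_Dy\alpha_D$ be $v$-spaced, with $u\in U$ and $y\in V$. Since $y$ contains every letter, a factor of $uy^\omega$ that avoids some separator crosses at most one border between the blocks $u,y,y,\ldots$ If two consecutive occurrences of a lower $\#_i$ lie on different sides of a border, they enclose at least $v_i$ ticks before the border when $i\in D$, and after it otherwise. So $uy^\omega$ is $\rho'(v)$-spaced, where $\rho'$ doubles the upper coordinates.
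\end{proof}

\subsection{Decision procedure for quantified nonemptiness}

\begin{theorem}\label{th:automata}
Let $\Au$ be a polarized \PVPTA\ with $m$ clocks, $d$ parameters and coefficients of at most $b$ bits. For any $Q_1,\ldots,Q_d\in\{\exists,\forall\}$, the sentence $Q_1v_1\ldots Q_dv_d\,(v\in\NE(\Au))$ can be decided in time $|\Au|^{O(1)}\,2^{(m+d+b)^{O(1)}}$.
\end{theorem}
\begin{proof}
Quantification preserves monotonicity in the remaining coordinates. So a universally quantified upper parameter, or an existentially quantified lower one, can be replaced by $0$. After these substitutions we have to compute $\lim\NE(\Au)$.

\medskip\noindent\emph{Step 1: simplifying the guards.}
Consider an atom $x\sim E$. If $E$ is a negative constant, replace the atom by its truth value. If $E$ is not constant, let $p_i$ be the last parameter with a nonzero coefficient $c_i$. Let $C=2^b+1$.
\begin{itemize}
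\item If $c_i<0$, then ultimately $E(v)<0$. Replace the atom by the truth value of $0\sim-1$.
\item If $c_i>0$, then ultimately $v_i/2<E(v)<Cv_i$. By polarization, $i$ is upper iff ${\sim}\in\{<,\le\}$. Replace the atom by $x\le p_i$ if $i$ is upper, and by $x\ge p_i$ if $i$ is lower.
\end{itemize}
Call the result $\Au'$. Let $\rho$ map upper coordinates to $Cv_i$ and lower ones to $\lfloor v_i/2\rfloor$. Let $\rho'$ map upper coordinates to $2v_i$ and lower ones to $\lfloor v_i/C\rfloor$. Ultimately, the inequalities above hold both at $v$ and at $\rho'(v)$. For such $v$, a run of $\Au$ under $v$ is a run of $\Au'$ under $\rho(v)$, and a run of $\Au'$ under $v$ is a run of $\Au$ under $\rho'(v)$. Hence $\NE(\Au)\approx\NE(\Au')$.

\medskip\noindent\emph{Step 2: replacing parameters by separators.}
We build a pushdown timed automaton $\Bu$ with outputs and without parameters. It has the clocks of $\Au'$ and a new clock $x_0$. For each clock $x$ of $\Au'$ and each index $i$, its state stores the number $n(x,i)$ of letters $\#_i$ output since the last reset of $x$, counted up to $2$. The start of the run counts as a reset. There are three kinds of move:
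\begin{itemize}
\item when $x_0=1$, output $\tick$ and reset $x_0$;
\item at any time, output a separator;
\item when $x_0<1$, simulate a transition of $\Au'$ without output, testing $n(x,i)\le1$ in place of $x\le p_i$, and $n(x,i)=2$ in place of $x\ge p_i$.
\end{itemize}
A state of $\Bu$ is accepting when the last move simulated a transition into an accepting state; one extra bit records this. Ticks occur at times $1,2,\ldots$, and a simulated transition at time $\tau$ is preceded by exactly $\lfloor\tau\rfloor$ of them.

Apply the region construction~\cite{AD94} to the clocks of $\Bu$ and leave the stack actions unchanged, as in~\cite{BER94}. This yields a generator $\Hu$ of size $|\Au|^{O(1)}2^{(m+d+b)^{O(1)}}$ with the same finite and infinite sequences of moves as $\Bu$. An infinite run with infinitely many ticks is automatically time-divergent. We claim that $\NE(\Au')\approx\Sp(\Lang(\Hu))$.

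Take an accepting run of $\Au'$ under $v$, where all $v_i\ge2$. Let $r_i=v_i$ for upper $i$, and $r_i=\lfloor v_i/2\rfloor$ for lower $i$. Let $\Bu$ follow this run and output $\#_i$ immediately after every $r_i$-th tick. If $i$ is upper and $x\le v_i$, then at most $v_i$ ticks have occurred since the last reset of $x$, so $n(x,i)\le1$. If $i$ is lower and $x\ge v_i$, then at least $v_i$ ticks have occurred, so $n(x,i)=2$. Thus $\Bu$ accepts, and its output is an $r$-spaced word of $\Lang(\Hu)$.

Conversely, take an accepting run of $\Bu$ whose output is a $v$-spaced word of $\Lang(\Hu)$. At a simulated transition, the value of $x$ differs by less than $1$ from the number of ticks since its last reset. So $n(x,i)\le1$ implies $x\le2v_i+1$ for upper $i$, and $n(x,i)=2$ implies $x\ge\max(0,v_i-1)$ for lower $i$. The simulated transitions therefore form an accepting run of $\Au'$ under this rescaling of $v$.

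This proves the claim. By Lemma~\ref{lem:limit}(3), $\lim\NE(\Au)=\lim\Sp(\Lang(\Hu))$, and Lemma~\ref{lem:generator} computes this value within the stated time.
\end{proof}

\section{The parametric nested temporal logic}

The formulas of \emph{parametric} \NMITLS, written \PNMITL, are given by
\[
\varphi::=\top\mid r\mid\neg\varphi\mid\varphi\vee\varphi\mid\varphi\Until^e_{\sim E}\varphi,
\]
where $r$ is a proposition, $e$ is a direction and ${\sim}E$ is a constraint. We write $|\varphi|$ for the number of distinct subformulas. Under a valuation $v$, the formula $\varphi_1\Until^e_{\sim E}\varphi_2$ holds at position $i$ if there is a position $j$ on the $e$-path from $i$ such that
\begin{itemize}
\item $\varphi_2$ holds at $j$ and $|\tau_j-\tau_i|\sim E(v)$, and
\item $\varphi_1$ holds at all positions that precede $j$ on this path.
\end{itemize}
The language $\Lang(\varphi,v)$ consists of the timed words in which $\varphi$ holds at position $0$.

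A modality with constraint $\ge0$ is \emph{untimed}, and we omit its subscript. We abbreviate $\top\Until^e_{\sim E}\varphi$ by $\Diamond^e_{\sim E}\varphi$, and $(\neg\top)\Until^e_{\sim E}\varphi$ by $\Next^e_{\sim E}\varphi$. Finally, $\Box\varphi$ stands for $\varphi\wedge\neg\Diamond^{\glob^+}\neg\varphi$.

The directions $\glob^+,\abs^+$ give the strict until modalities of~\cite{BMP18}, and $\glob^-,\abs^-,\caller$ give the strict since modalities. So the parameter-free formulas include \NMITLS, into which \ECNTL\ translates in linear time~\cite[Lemma~1]{BMP18}.

An occurrence of a subformula is \emph{positive} if it lies under an even number of negations, and \emph{negative} otherwise. A formula \emph{respects} a polarity if the constraints of its positive modalities, and the complements of the constraints of its negative modalities, all do. We study two decision problems. In each, the input includes a prefix $Q_1v_1\ldots Q_dv_d$.
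\begin{itemize}
\item \emph{Quantified satisfiability:} given $\varphi$, does $Q_1v_1\ldots Q_dv_d\,(\Lang(\varphi,v)\ne\emptyset)$ hold? The instance is \emph{polarized} if $\varphi$ respects some polarity.
\item \emph{Quantified visibly model checking:} given $\varphi$ and a \PVPTA\ $\Au$, does $Q_1v_1\ldots Q_dv_d\,(\Lang(\Au,v)\subseteq\Lang(\varphi,v))$ hold? The instance is \emph{polarized} if $\Au$ and $\neg\varphi$ respect a common polarity.
\end{itemize}
Here are three polarized instances of the second problem.
\begin{itemize}
\item \emph{Existence of a deadline.} For a \VPTA, the formula $\Box((\call\wedge\mathit{pre})\to\Next^{\abs^+}_{\le q}\mathit{post})$ with prefix $\exists q$ asks for total correctness within some uniform time bound.
\item \emph{Deadlines that depend on the platform.} Let the guards of $\Au$ bound the duration of certain steps by $p$. With the same formula, the prefix $\forall p\,\exists q$ asks whether every platform speed admits a deadline. The prefix $\exists q\,\forall p$ asks for a deadline that does not depend on the speed.
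\item \emph{Fresh permissions on the stack.} For a \VPTA, the formula $\Box(\mathit{access}\to\Diamond^{\caller}_{\le q}\mathit{grant})$ with prefix $\exists q$ asks whether every access is covered by a pending grant of uniformly bounded age.
\end{itemize}

\subsection{Decision procedures for the parametric logic}

We use the following theorem of Alur and Madhusudan~\cite{AM04}. A language of finite or infinite words is accepted by a \VPA\ iff it is definable in monadic second-order logic (\MSO) with the order and the call--return matching relation. We apply it only to finitely many fixed sentences, so the resulting automata have constant size.

Suppose that two extra bits on each letter mark some positions as \emph{sources} and some as \emph{targets}. For a direction $e$, let $\tg(i)$ be the first target on the $e$-path from $i$, if there is one.

\begin{lemma}\label{lem:oneclock}
For each direction $e$ and constraint ${\sim}E$, there is a \PVPTA\ with $O(1)$ states and stack symbols, one clock $x$, and $x\sim E$ as its only atom, that under each $v$ accepts exactly the marked timed words in which $|\tau_{\tg(i)}-\tau_i|\sim E(v)$ for every source $i$ with $\tg(i)$ defined.
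\end{lemma}
\begin{proof}
The \emph{span} of such a source $i$ is the interval of positions with endpoints $i$ and $\tg(i)$. We first show that if a position $k$ lies strictly inside the span of $i$ and $\tg(k)$ is defined, then $\tg(k)$ lies in that span.

If $k$ is on the $e$-path from $i$, then $\tg(k)=\tg(i)$. This covers the global directions. If $e$ is abstract and $k$ is not on the path, then $k$ lies strictly between a call and its matching return, both in the span, and the $e$-path from $k$ stays between them. If $e=\caller$, then $\tg(i)$ is pending at $i$ and hence at $k$, so $\tg(i)\le\tg(k)<k$.

Consequently any two spans are nested or share at most an endpoint. In particular, distinct minimal spans share at most an endpoint, and so do distinct maximal spans.

A lower bound holds for all spans iff it holds for the minimal ones. An upper bound holds for all spans iff every span lies in a maximal one and the bound holds for the maximal ones. Indeed, by time divergence, there is no infinite increasing chain of spans of bounded duration.

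The automaton guesses the left and right endpoints of the minimal spans (for a lower bound) or of the maximal spans (for an upper bound). A fixed \MSO\ sentence states that the guess is correct and, for an upper bound, that every span lies in a maximal one. The automaton runs the corresponding \VPA. It tests $x\sim E$ at the right endpoints and resets $x$ at the left endpoints.
\end{proof}

We may assume that the only propositions are $\call,\ret,\intA$ and those of the formula under consideration, since the others can be erased from the system.

\begin{theorem}\label{th:translation}
From a \PNMITL\ formula $\varphi$ one can construct, in exponential time, a \PVPTA\ $\Au_\varphi$ with $2^{O(|\varphi|)}$ states and stack symbols and $O(|\varphi|)$ clocks, such that $\Lang(\Au_\varphi,v)=\Lang(\varphi,v)$ for all $v$. It uses only expressions $E$ that occur in $\varphi$, and it respects every polarity that $\varphi$ respects.
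\end{theorem}
\begin{proof}
Let ${\prec}\in\{<,\le\}$, and let ${\succ}E$ be the complement of ${\prec}E$. We rewrite the timed modalities by two equivalences taken from the proof of~\cite[Lemma~1]{BMP18}:
\begin{align*}
\varphi_1\Until^e_{\prec E}\varphi_2&\equiv(\varphi_1\Until^e\varphi_2)\wedge\Diamond^e_{\prec E}\varphi_2,\\
\varphi_1\Until^e_{\succ E}\varphi_2&\equiv(\varphi_1\Until^e\varphi_2)\wedge\neg\Diamond^e_{\prec E}\neg\bigl(\varphi_1\wedge(\varphi_1\Until^e\varphi_2)\bigr).
\end{align*}
They hold for every value of $E$. The implications from left to right are immediate. For the converse of the first, take the first position on the path where $\varphi_2$ holds. For the converse of the second, take a witness for the untimed until at the last position of the path whose distance is $\prec E(v)$, or at the current position if there is none.

The rewriting multiplies $|\varphi|$ by a constant and preserves the polarities respected. So we may assume that every timed subformula has the form $\Diamond^e_{\prec E}\chi$.

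The automaton guesses a set $A_i$ of subformulas at each position $i$, and checks the following.
\begin{enumerate}
\item $\varphi\in A_0$, and each $A_i$ agrees with the letter $\sigma_i$ and with the meaning of $\top$, $\neg$ and $\vee$.
\item An untimed modality belongs to $A_i$ iff its semantic clause holds at $i$ when its arguments are read from the sets $A_j$.
\item For $\psi=\Diamond^e_{\prec E}\chi$, let the targets be the positions $j$ with $\chi\in A_j$.
\begin{enumerate}
\item If $\psi$ has a positive occurrence: whenever $\psi\in A_i$, $\tg(i)$ is defined and $|\tau_{\tg(i)}-\tau_i|\prec E(v)$.
\item If $\psi$ has a negative occurrence: whenever $\psi\notin A_i$ and $\tg(i)$ is defined, $|\tau_{\tg(i)}-\tau_i|\succ E(v)$.
\end{enumerate}
\end{enumerate}
In a model of $\varphi$, the sets of true subformulas pass these checks. Conversely, suppose that the checks are passed. By induction, a subformula with a positive occurrence is true wherever it is guessed, and a subformula with a negative occurrence is guessed wherever it is true. For untimed modalities this uses monotonicity in both arguments. For a positive $\psi=\Diamond^e_{\prec E}\chi$, the position $\tg(i)$ is a witness. If a negative $\psi$ is true at $i$ with witness $j$, then $\chi\in A_j$. So $\tg(i)$ is defined and no farther away than $j$, and 3(b) forces $\psi\in A_i$. Hence $\varphi$ holds at position $0$.

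Check~1 is local. Each instance of Check~2, and the definedness requirement in 3(a), is a fixed \MSO\ property of at most three bits of the labelling, so a \VPA\ of constant size verifies it. Lemma~\ref{lem:oneclock} handles each timing requirement. Since these $O(|\varphi|)$ automata push and pop at the same positions, we can form their product, which has $2^{O(|\varphi|)}$ states and stack symbols. Merging the B\"uchi conditions costs a further factor $O(|\varphi|)$. Projecting away the labelling gives $\Au_\varphi$. Its atoms use the constraints of positive modalities and the complements of the constraints of negative ones, which proves the last assertion.
\end{proof}

Our main result follows.

\begin{theorem}\label{th:main}
For polarized instances, quantified satisfiability of \PNMITL\ and quantified visibly model checking of \PVPTA\ against \PNMITL\ are \EXPTIME-complete, both over finite and over infinite timed words.
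\end{theorem}
\begin{proof}
For satisfiability, apply Theorem~\ref{th:automata} to $\Au_\varphi$. For model checking, let $\Bu$ be the product of $\Au$ and $\Au_{\neg\varphi}$, with disjoint clocks. It is polarized, and $\Lang(\Au,v)\subseteq\Lang(\varphi,v)$ iff $v\notin\NE(\Bu)$. Apply Theorem~\ref{th:automata} to $\Bu$ with the dual prefix, and negate the answer.

In both cases the automaton has exponential size, while the numbers of clocks, parameters and bits per coefficient are polynomial. So the running time is exponential. Hardness holds already for $d=0$, since both problems are \EXPTIME-hard for \NMITLS~\cite[Theorem~5]{BMP18}.
\end{proof}

Discrete time is the special case in which a clock forces every step to last exactly one unit. In particular, model checking pushdown systems against Prompt-\LTL\ is in \EXPTIME.

Polarization cannot be dropped from the model-checking result. It is undecidable whether a parametric timed automaton has a nonempty language for some integer valuation~\cite{AHV93,BBLS15}. This is the complement of model checking against $\neg\top$ under a universal prefix.

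\section{Parameter synthesis}

The \emph{solution set} of an instance is the set of all $v$ with $\Lang(\varphi,v)\neq\emptyset$ for satisfiability, and with $\Lang(\Au,v)\subseteq\Lang(\varphi,v)$ for model checking. When $d=1$, the \emph{threshold} of an upward- or downward-closed set is the least $t$ such that membership is the same for all $v\ge t$. In the first example of the previous section, it is the best integer deadline, if a deadline exists.

\begin{theorem}\label{th:synthesis}
\leavevmode
\begin{enumerate}
\item For a polarized instance whose parameters are all upper or all lower, one can compute a Boolean combination of conditions $v_i\ge c$ that defines the solution set.
\item For a polarized instance of size $n$ with one parameter, the threshold of the solution set is at most $2^{2^{n^{O(1)}}}$.
\item For each $n\ge1$ there is a formula of size $O(n^2)$, with one upper parameter, that is satisfiable for some value of the parameter but for no value below $2^{2^n}-1$.
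\end{enumerate}
\end{theorem}
\begin{proof}
By the proof of Theorem~\ref{th:main}, the solution set is $\NE(\Bu)$ or its complement, for a polarized \PVPTA\ $\Bu$.

\smallskip\noindent\emph{Item 1.}
One of these two sets is upward closed; call it $S$. Valk and Jantzen~\cite{VJ85} showed that the finitely many minimal elements of an upward-closed $S\subseteq\Nat^d$ can be computed if one can decide, given $u\in(\Nat\cup\{\infty\})^d$, whether some $v\in S$ satisfies $v\le u$. To decide this, substitute the finite coordinates of $u$ into $\Bu$. Then apply Theorem~\ref{th:automata} to the other coordinates, with an existential prefix if $S=\NE(\Bu)$, and with a universal prefix and a negated answer otherwise.

\smallskip\noindent\emph{Item 2.}
By Proposition~\ref{prop:saturation} with $d=1$, the threshold of $\Sp(\Lang(G))$ is at most $3^N$ for an upper parameter and at most $2^{10(N+1)^{13}}$ for a lower one. For the grammars that we construct, $N$ is exponential in $n$. The threshold of a union or intersection is at most the largest threshold of its members.

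It remains to pass through~\eqref{eq:omega} and the two steps in the proof of Theorem~\ref{th:automata}. Each is a relation $S\approx T$ for which there is $c\le2^{n^{O(1)}}$ such that both implications hold for all $v\ge c$, and both rescalings lie between $v/c-1$ and $cv+1$. Let $t$ be the threshold of $T$. If $S$ is empty or all of $\Nat$, its threshold is $0$, so assume that it is neither.
\begin{itemize}
\item For an upper parameter, $\lim S$ and hence $\lim T$ are true. So $t+c\in T$ and $\rho'(t+c)\in S$.
\item For a lower parameter, both limits are false. Since $\rho(c(t+1))\ge t$, we get $c(t+1)\notin S$.
\end{itemize}
In both cases the threshold of $S$ is at most $c(t+c)+1$, and the bound follows.

\smallskip\noindent\emph{Item 3.}
Use $n$ propositions to write a number below $2^n$ at each position. The formula states that:
\begin{itemize}
\item position $0$ is a call with number $0$ and satisfies $\Next^{\abs^+}_{\le p}\top$;
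\item every call that has a caller carries the number of its caller plus one, modulo $2^n$;
\item every call with number below $2^n-1$ satisfies $\Next^{\glob^+}(\call\wedge\Next^{\abs^+}\Next^{\abs^+}\call)$;
\item no position satisfies $\Next^{\glob^+}_{<1}\top$.
\end{itemize}
The increment is written bit by bit with $\Next^{\caller}$, in size $O(n^2)$. Every call with number below $2^n-1$ is the caller of at least two calls. So at least $2^{2^n}-1$ calls precede the return that matches position $0$. Each step lasts at least one unit, so $p\ge2^{2^n}-1$. For large $p$, the complete binary tree of calls with unit delays is a model, after appending internal actions in the infinite-word setting.
\end{proof}

\section{Conclusions}

The \EXPTIME\ bound for timed context-free specifications with one-sided time bounds survives the addition of polarized parameters to both system and formula, under any alternation of quantifiers. The algorithm decides whether suitable bounds exist without computing them. For one parameter, Theorem~\ref{th:synthesis} and binary search give the exact threshold in doubly exponential time. We leave open whether it can be found in exponential time, and what the complexity of synthesis is for several parameters of the same polarity.

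\begin{thebibliography}{99}\small
\bibitem{AD94} R. Alur, D. L. Dill. A theory of timed automata. \emph{Theor. Comput. Sci.} 126, 1994.
\bibitem{AELP01} R. Alur, K. Etessami, S. La Torre, D. Peled. Parametric temporal logic for ``model measuring''. \emph{ACM Trans. Comput. Log.} 2, 2001.
\bibitem{AEM04} R. Alur, K. Etessami, P. Madhusudan. A temporal logic of nested calls and returns. \emph{TACAS}, 2004.
\bibitem{AHV93} R. Alur, T. A. Henzinger, M. Y. Vardi. Parametric real-time reasoning. \emph{STOC}, 1993.
\bibitem{AM04} R. Alur, P. Madhusudan. Visibly pushdown languages. \emph{STOC}, 2004.
\bibitem{BBLS15} N. Bene\v{s}, P. Bezd\v{e}k, K. G. Larsen, J. Srba. Language emptiness of continuous-time parametric timed automata. \emph{ICALP}, 2015.
\bibitem{BER94} A. Bouajjani, R. Echahed, R. Robbana. On the automatic verification of systems with continuous variables and unbounded discrete data structures. \emph{Hybrid Systems II}, LNCS 999, 1995.
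\bibitem{BL09} L. Bozzelli, S. La Torre. Decision problems for lower/upper bound parametric timed automata. \emph{Formal Methods Syst. Des.} 35, 2009.
\bibitem{BMP18a} L. Bozzelli, A. Murano, A. Peron. Event-clock nested automata. \emph{LATA}, 2018. arXiv:1711.08314.
\bibitem{BMP18} L. Bozzelli, A. Murano, A. Peron. Timed context-free temporal logics. \emph{GandALF}, EPTCS 277, 2018. Numbering follows the extended version, arXiv:1808.04271.
\bibitem{BMP22} L. Bozzelli, A. Murano, A. Peron. Context-free timed formalisms: robust automata and linear temporal logics. \emph{Inf. Comput.} 283, 2022.
\bibitem{CL15} L. Clemente, S. Lasota. Timed pushdown automata revisited. \emph{LICS}, 2015.
\bibitem{CG77} R. S. Cohen, A. Y. Gold. Theory of $\omega$-languages I: characterizations of $\omega$-context-free languages. \emph{J. Comput. Syst. Sci.} 15, 1977.
\bibitem{Col13} T. Colcombet. Magnitude monadic logic over words and the use of relative internal set theory. \emph{LICS}, 2013.
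\bibitem{CL10} T. Colcombet, C. L\"oding. Regular cost functions over finite trees. \emph{LICS}, 2010.
\bibitem{DLN15} B. Di Giampaolo, S. La Torre, M. Napoli. Parametric metric interval temporal logic. \emph{Theor. Comput. Sci.} 564, 2015.
\bibitem{HRSV02} T. Hune, J. Romijn, M. Stoelinga, F. Vaandrager. Linear parametric model checking of timed automata. \emph{J. Log. Algebr. Program.} 52--53, 2002.
\bibitem{KPV09} O. Kupferman, N. Piterman, M. Y. Vardi. From liveness to promptness. \emph{Formal Methods Syst. Des.} 34, 2009.
\bibitem{Leu91} H. Leung. Limitedness theorem on finite automata with distance functions: an algebraic proof. \emph{Theor. Comput. Sci.} 81, 1991.
\bibitem{Qua15} K. Quaas. Verification for timed automata extended with unbounded discrete data structures. \emph{Log. Methods Comput. Sci.} 11, 2015. arXiv:1403.6303.
\bibitem{Sim90} I. Simon. Factorization forests of finite height. \emph{Theor. Comput. Sci.} 72, 1990.
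\bibitem{Sim94} I. Simon. On semigroups of matrices over the tropical semiring. \emph{RAIRO Theor. Inform. Appl.} 28, 1994.
\bibitem{VJ85} R. Valk, M. Jantzen. The residue of vector sets with applications to decidability problems in Petri nets. \emph{Acta Inform.} 21, 1985.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\LARGE\bfseries Appendix}\end{center}

\section{Proof of Proposition~\ref{prop:saturation}}\label{app:saturation}

We prove the two items in two lemmata. Throughout, $v$ is fixed, and $N$, $M_j$ and $K_i$ are as in the proposition.

\begin{lemma}
If some fact $(X_0,\pi)$ is derivable and $v_j\ge(3M_j)^N$ for all upper $j$, then $\Lang(G)$ contains a $v$-spaced word.
\end{lemma}
\begin{proof}
A word $u\in\Lambda^*$ \emph{realizes} a profile $\pi$ if its letters are exactly those that $\pi$ contains and, for each lower $i$:
\begin{itemize}
\item any two occurrences of $\#_i$ in $u$ enclose at least $v_i$ ticks;
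\item if the $i$-projection recorded in $\pi$ begins (resp., ends) with $\star_i$, then $u$ has a prefix (resp., suffix) without $\#_i$ and with at least $v_i$ ticks.
\end{itemize}
If $u,u'$ realize $\pi,\pi'$ and $\pi\pi'$ is defined, then $uu'$ realizes $\pi\pi'$. Indeed, if both words contain $\#_i$, then one of the two projections has $\star_i$ at the junction, which gives the first condition. The second condition is inherited, because a word realizing a profile with empty $i$-projection has no $\#_i$.

We show the following by induction on the height $h$ of a derivation by the rules of Definition~\ref{def:rules}. For a fact $(X,\pi)$, there is $u$ realizing $\pi$ with $X\Rightarrow^*u$. For a fact $(X,\pi,Y,\pi')$, there are $y,z$ realizing $\pi,\pi'$ with $X\Rightarrow^*yYz$. Moreover, for each upper $j$, every factor of $u$, $y$ or $z$ without $\#_j$ has at most $(3M_j)^h$ ticks.

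Rules Leaf and Branch are immediate. Rule Compose concatenates at most three words, so it multiplies the bound by at most $3$.

For Pump with index $i$, let $y,z$ be the words for the premise, and put $k=\max(1,v_i)$. Then $X\Rightarrow^*y^kXz^k$, and $y^k,z^k$ realize $\pi,\pi'$ because $\pi\pi=\pi$ and $\pi'\pi'=\pi'$. The side that receives $\star_i$ has no $\#_i$ and at least $v_i$ ticks, so it realizes the new profile. For upper $j>i$, the bound is multiplied by at most $k\le M_j$. For upper $j<i$, each of $y,z$ either has no tick or contains $\#_j$. In the latter case a factor without $\#_j$ meets at most two copies, so the bound at most doubles.

Every derivable fact has a derivation of height at most $N$. So the word obtained for $(X_0,\pi)$ is $v$-spaced.
\end{proof}

\begin{lemma}
Let $H=6d+7$. If $\Lang(G)$ contains a $v$-spaced word and $v_i\ge2^{(8d+2)K_i^H}$ for all lower $i$, then some fact $(X_0,\pi)$ is derivable.
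\end{lemma}
\begin{proof}
Fix a parse tree of a $v$-spaced word. We regard the nodes that use a rule $X\to b$ as its leaves, so all other nodes are binary. A \emph{gap of index $i$}, for $i$ lower, is the set of positions strictly between two consecutive occurrences of $\#_i$. It contains at least $v_i$ ticks.

We have to find a loop to pump in every gap, in such a way that the loops for different gaps do not interfere. The number of gaps is unbounded. We first cut the tree into paths, and then bracket each path.

At each binary node we shall declare one outgoing edge \emph{heavy} and the other \emph{light}. The subtree below the light edge is the node's \emph{light subtree}. The maximal paths of heavy edges, possibly of length zero, are the \emph{heavy paths}. They partition the nodes, and each ends in a leaf.

\medskip\noindent\textbf{Claim 1:} the heavy edges can be chosen so that, for every gap $g$ of index $i$, some heavy path has at least $K_i^H$ light subtrees that all hang on the same side and each contain a tick of $g$.

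\medskip\noindent\textbf{Proof of Claim 1:}
call a node \emph{$g$-branching} if both its subtrees contain a tick of $g$. Since $g$ has at least $v_i$ ticks, there is a path $P_g$ from the highest $g$-branching node down to a tick of $g$ that visits at least $\log_2v_i$ such nodes.

The yield of any node of $P_g$ other than its top contains some ticks of $g$, but not all. So $g$ contains the first or the last position of that yield. Gaps of the same index are disjoint. Hence each edge of the tree lies on at most $2d$ of the paths $P_g$, and each binary node lies on at most $4d$ of them.

Order the gaps linearly by nondecreasing depth of the top of $P_g$. At each binary node, declare heavy the edge taken by the earliest path through that node. If there is no such path, choose either edge.

Suppose that $P_g$ leaves a node by its light edge. Then an earlier path $P_{g'}$ leaves the same node by its heavy edge. The top of $P_{g'}$ is no deeper than that of $P_g$, so $P_{g'}$ passes through the top of $P_g$. At most $4d$ paths do so, and each of them separates from $P_g$ at most once. Thus $P_g$ has at most $4d$ light edges, and meets at most $4d+1$ heavy paths.

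One of these heavy paths therefore contains at least $(\log_2v_i)/(4d+1)\ge2K_i^H$ nodes that are $g$-branching. Their light subtrees all contain ticks of $g$, and at least half of them hang on the same side. This proves Claim~1.

\medskip
A \emph{context} is a subtree with one of its own subtrees removed. It describes a derivation $X\Rightarrow^*yYz$, and $y$ and $z$ are its left and right \emph{sides}. A subtree has a single side, its yield. The \emph{content} of a context is the pair of the sets of letters in $y$ and in $z$. The \emph{size} of the content is the sum of the two cardinalities, which is at most $2d+2$.

A binary node together with its light subtree is an \emph{elementary context}. A heavy path gives a sequence of elementary contexts, followed by a leaf. A \emph{bracketing} of this sequence is an ordered tree whose leaves are these contexts, in order. Each of its nodes denotes the composition of the leaves below it. A node is \emph{uniform} if all its children have the same content.

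\medskip\noindent\textbf{Claim 2:} every nonempty sequence of consecutive elementary contexts of a heavy path has a bracketing of height at most $H$ in which every node with more than two children is uniform.

\medskip\noindent\textbf{Proof of Claim 2:}
we obtain height at most $3s+1$, by induction on the size $s$ of the content of the whole sequence. If $s=0$, one uniform node suffices. Otherwise, cut the sequence from its beginning into shortest factors $D_1,\ldots,D_k$ having the full content, followed by a remainder of smaller content. Each $D_l$ is a sequence of smaller content followed by one elementary context.

Bracket the sequences of smaller content by induction. Then use one binary node for each $D_l$, one uniform node for $D_1\ldots D_k$, and one binary node to attach the remainder. Empty parts and nodes with a single child are omitted. Since $3(2d+2)+1=H$, Claim~2 follows.

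\medskip
Fix such a bracketing for each heavy path that has a binary node. A \emph{piece} is either a node of one of these bracketings, or the subtree rooted at the top of a heavy path. The pieces form a hierarchy whose root is the whole parse tree:
\begin{itemize}
\item a subtree consists of the root of the bracketing of its heavy path, if there is one, and the final leaf;
\item an inner node of a bracketing consists of its children;
\item an elementary context contains its light subtree.
\end{itemize}
If two pieces share a position of the word, they are comparable in this hierarchy. Each side of the lower one is then contained in one side of the higher one.

\medskip\noindent\textbf{Claim 3:} for every gap $g$ of index $i$, there is a uniform node $C_g$ with more than $N$ children such that:
\begin{enumerate}
\item[(a)] one side of $C_g$, called the \emph{selected side}, contains a tick and lies inside $g$;
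\item[(b)] for every upper $j<i$, each side of $C_g$ that contains a tick also contains $\#_j$.
\end{enumerate}

\noindent\textbf{Proof of Claim 3:}
take the heavy path given by Claim~1, and assume by symmetry that the light subtrees in question hang on the left. Mark the nodes of its bracketing whose left side contains a tick of $g$. At least $K_i^H$ leaves are marked and the height is at most $H$. So some node $C_g$ has at least $K_i$ marked children. Since $K_i>N\ge2$, this node is uniform.

Among three marked children, the left side of the middle one lies between two ticks of $g$, so it has no $\#_i$. By uniformity the left side of $C_g$ has no $\#_i$. As it contains a tick of $g$, it lies inside $g$, which gives~(a).

If a side of $C_g$ contains a tick, then by uniformity it contains at least $K_i$ ticks. For upper $j<i$ we have $K_i>v_j$, so this side contains $\#_j$ because the word is $v$-spaced. This proves Claim~3.

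\medskip
For each gap $g$, fix a tick in the selected side of $C_g$. The \emph{annotation} $\widehat C$ of a piece $C$ is obtained as follows: for every gap $g$ such that $C_g$ is equal to or below $C$, insert $\star_i$ just before the tick fixed for $g$, where $i$ is the index of $g$.

The sides of $\widehat C$ are valid words. To see this, suppose that a side of $C$ contains a gap $g$ of index $i$ together with both its delimiters. The tick fixed for $g$ belongs to both $C$ and $C_g$, so these pieces are comparable. If $C_g$ were equal to or above $C$, its selected side would contain this side of $C$ and hence a letter $\#_i$, contradicting~(a). So $C_g$ is strictly below $C$, and $\star_i$ has been inserted in $g$.

Thus $\widehat C$ has an associated fact, made of its nonterminals and the profiles of its sides. Applied to the whole tree, the next claim proves the lemma.

\medskip\noindent\textbf{Claim 4:} for every piece $C$, the fact of $\widehat C$ is derivable.

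\medskip\noindent\textbf{Proof of Claim 4:}
we use induction on the hierarchy. If $C$ is not of the form $C_g$, then $\widehat C$ is assembled from its annotated parts. Rules Leaf, Branch and Compose derive its fact. All the products needed are defined, because factors of valid words are valid.

Now let $C=C_g$ for one or more gaps $g$, and let $C_1,\ldots,C_k$ be its children, from the top of the heavy path downwards. The sides of the composition $\widehat C_1\ldots\widehat C_k$ are valid, since the argument above used only letters $\star_i$ inserted for pieces strictly below $C$.

Since $k>N$, there are $r<s$ such that $\widehat C_r$ and $\widehat C_s$ have the same fact. In particular their roots carry the same nonterminal $X$. By the induction hypothesis and Compose, the context $D=\widehat C_r\ldots\widehat C_{s-1}$ has a derivable fact $(X,\pi,X,\pi')$.

We check that $\pi\pi$ is defined. Let $y_l$ be the left side of $\widehat C_l$, and let $i$ be lower. If $\pi$ does not contain $\#_i$, there is nothing to check. Otherwise, by uniformity, every $y_l$ contains $\#_i$. The last letter of the $i$-projection of $y_r\ldots y_{s-1}$ is then that of $y_{s-1}$. Its first letter is that of $y_r$, which equals that of $y_s$. These two letters are not both $\#_i$, because $y_{s-1}y_s$ is valid. In the same way $\pi'\pi'$ is defined, by the validity of $z_sz_{s-1}$, where $z_l$ is the right side of $\widehat C_l$.

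By uniformity, each side of $D$ contains the same letters of $\Lambda$ as the corresponding side of $C$. So Claim~3 allows us to apply Pump once for each gap $g$ with $C_g=C$, using the index of $g$ and its selected side. Adding $\star_i$ to a side without $\#_i$ preserves all the premises of Pump, so these applications can be made one after another.

Finally, compose the resulting fact with the facts of the remaining children. In a side without $\#_i$, the profile does not depend on where $\star_i$ is inserted. So we obtain exactly the fact of $\widehat C$. This proves Claim~4, the lemma, and Proposition~\ref{prop:saturation}.
\end{proof}

\end{document}
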